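# The Minimax Price of the Horizon in State-Action Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study off-policy evaluation from $n$ independent trajectories of a Markov decision process with horizon $T$. The only structural information is a list of $M$ candidate sequences of balancing weights, bounded by $C$, one of which is correct. We assume no model for value functions, no closure under the dynamics, no convexity and no mixing. For $T$ and $C$ larger than universal constants, we determine the minimax risk up to universal factors, the worst case being taken over state spaces of unrestricted size.

Estimating the weights to a small $L^1$ error $\varepsilon$ takes of order $CT\log M/\varepsilon^2$ trajectories when the candidates describe state-action weights only. It takes of order $C\sqrt T\log M/\varepsilon^2$ when they also describe state weights, or when the sampling policy is known. For rewards in $[0,1]$ and failure probability $\delta\le\min(1/M,1/16)$, the corresponding errors on the policy value are $T^{3/2}$ and $T^{5/4}$ times $\sqrt{C\log(1/\delta)/n}$, capped at $T$. Both exceed the scale $T\sqrt{C/n}$ of the semiparametric efficiency bound. The rates are attained by pairwise balancing estimators, which also satisfy oracle inequalities under misspecification.

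**Key words:** Off-policy evaluation, balancing weights, density ratio estimation, curse of horizon, minimax rates, forward and backward martingales.

## 1 Introduction

### 1.1 Balancing with a model for the weights only

In multi-stage causal inference, one observes trajectories under a sampling policy and wants the value of a different policy. Products of propensity ratios typically grow exponentially with the horizon. In a Markov system they can be replaced by ratios of marginal laws, which may stay bounded (Liu et al., 2018; Xie et al., 2019). These *balancing weights* do not depend on the rewards, but they are unknown even in a randomized trial.

Du, Biau, Petit and Porcher propose to estimate them by a forward recursion. Their formalism separates two sequences, the *state weights* and the *state-action weights*. Between two balancing steps, they regress the state-action weight on the next state to obtain the next state weight. They call this weight smoothing and regard it as optional, since it affects the variance but not the rate in $n$. Their error bounds are polynomial in the horizon, under conditions on a class of test functions. Two questions follow. What is the true price of the horizon when only the weights are modeled? Does a model for the state weights change that price?

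Most existing guarantees need more than a correct weight class. Minimax weight learning needs test functions that contain the value function (Uehara et al., 2020), as does the recursive moment matching of Li and Jiang (2026). Fitted occupancy regression uses a low-rank structure that keeps its regression targets in the class (Huang et al., 2023).

The closest results remove these requirements. Van der Laan and Kallus (2026) show that a correct weight class suffices for discounted problems with a convex, bounded class of log-weights, because the Kullback–Leibler divergence contracts along the dynamics. Van der Laan, Syrgkanis and Kallus (2026) select among finitely many weights through penalized pairwise log-ratio moments. Both estimators are built on one-step transitions. For value-based policy learning from independent transitions, sharp horizon exponents were found by Xi and Xie (2026). To our knowledge, the exponent was not known for weight models and whole trajectories, whose successive transitions can be strongly dependent.

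Our contributions are the following.

- We find this exponent, with matching upper and lower bounds and no logarithmic gap (Theorem 1). For a finite, bounded and correct weight model, the sample complexity grows like $T$ without a model for the state weights and like $\sqrt T$ with one.
- Knowing the sampling policy therefore divides the worst-case sample complexity by $\sqrt T$ (Corollary 1), although it leaves the efficiency bound unchanged. For effects of this kind in one-stage problems, see Robins and Ritov (1997) and Ma et al. (2022).
- We give estimators that attain these rates and satisfy oracle inequalities with no overlap or realizability assumption (Theorem 2).

The estimators follow the testing principle of $\rho$-estimation (Baraud et al., 2017), with the influence function of Catoni (2012). The factor $\sqrt T$ is obtained by combining a forward-backward martingale decomposition, in the spirit of Lyons and Zheng (1988), with the pathwise Doob inequality of Acciaio et al. (2013). In the lower bounds, we hide part of the state in a large space, as in Foster et al. (2022) and Jia et al. (2024).

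### 1.2 Notation and conventions

- Spaces are Polish and functions are measurable. For a measure $\mu$, a function $f$ and a Markov kernel $Q$, we write $\mu(f)$ for the integral, $f\mu$ for the re-weighted measure and $\mu Q$ for the image measure.
- The letter $c$ denotes a positive universal constant that may change from line to line. The symbol $\asymp$ means equality up to such constants.
- For finite positive measures, $\mathfrak h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The metric $\mathfrak h$ does not increase when a Markov kernel is applied to both measures. The Cauchy–Schwarz inequality gives

$$|\mu(f)-\mu'(f)|\le 2\,\mathfrak h(\mu,\mu')\sqrt{\mu(f^2)}+\mathfrak h^2(\mu,\mu')\|f\|_\infty, \tag{1}$$

$$|\mu(f)-\mu'(f)|^2\le 2\big(\mu(1)+\mu'(1)\big)\,\mathfrak h^2(\mu,\mu')\|f\|_\infty^2. \tag{2}$$

## 2 Policy evaluation from trajectories

### 2.1 Setting

A trajectory is generated by $X_0\sim\xi_0$ and, for $0\le t\le T$,

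$$A_t\sim\pi_t(X_t,\cdot),\qquad X_{t+1}\sim P_{t+1}(X_t^\natural,\cdot),\qquad X_t^\natural=(X_t,A_t).$$

The laws of $X_t$ and $X_t^\natural$ are $\xi_t$ and $\xi_t^\natural$. Replacing $\xi_0$ by $\mathring\xi_0$, and the sampling policy $\pi$ by a known target policy $\mathring\pi$, gives the laws $\mathring\xi_t$ and $\mathring\xi_t^\natural$. For rewards $r_t$ with values in $[0,1]$, the policy value is

$$\mathcal V=\sum_{t=0}^T\mathring\xi_{t+1}(r_t).$$

We observe $n$ independent copies of a trajectory, its rewards and a point $\mathring X_0\sim\mathring\xi_0$. This point may depend on its trajectory. In particular, one takes $\mathring X_0=X_0$ when there is no covariate shift.

### 2.2 Two weight models

When they exist, the state and state-action weights are

$$\eta_t=\frac{d\mathring\xi_t}{d\xi_t},\qquad \eta_t^\natural=\frac{d\mathring\xi_t^\natural}{d\xi_t^\natural}.$$

They satisfy $\eta_{t+1}(X_{t+1})=\mathbb E[\eta_t^\natural(X_t^\natural)\mid X_{t+1}]$. Thus $\eta_{t+1}$ is the function estimated by weight smoothing.

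**Definition 1 (Weight models).** Let $C\ge1$ and $M\ge2$. A *full model* is a set $H$ of at most $M$ sequences $(h_t,h_t^\natural)_{0\le t\le T}$ of functions with values in $[0,C]$. A *reduced model* is such a set of sequences $(h_t^\natural)_{0\le t\le T}$. A model is *well specified* if the corresponding true weights exist and agree almost everywhere with one of its elements. We set

$$\alpha=1/2\ \text{ for full models},\qquad \alpha=1\ \text{ for reduced models.}$$ □

### 2.3 Minimax rates

Each risk below has the form $\sup\inf\sup$. The outer supremum is over the known objects: the spaces, $\mathring\pi$, the rewards and a model $H$ of the given type. The infimum is over all estimators. The inner supremum is over the initial laws, transitions and sampling policies for which $H$ is well specified.

We write $\mathfrak R_W$ for the risk when the loss is $\mathbb E\|\hat\eta-\eta_T^\natural\|_{L^1(\xi_T^\natural)}$. We write $\mathfrak R_V(\delta)$ when it is the $(1-\delta)$-quantile of $|\hat{\mathcal V}-\mathcal V|$.

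**Theorem 1.** *There are universal constants $T_0,C_0$ such that, for all $T\ge T_0$, $C\ge C_0$, $M\ge2$, $n\ge1$ and $0<\delta\le\min(1/M,1/16)$,*

$$\mathfrak R_W\asymp 1\wedge\sqrt{\frac{C\,T^\alpha\log M}{n}},\qquad \mathfrak R_V(\delta)\asymp T\left(1\wedge\sqrt{\frac{C\,T^\alpha\log(1/\delta)}{n}}\right).$$

*The lower bounds hold with two actions, a deterministic target policy and no covariate shift. The one on $\mathfrak R_V$ uses two candidates. For full models, they hold even if the sampling policy is known.*

**Corollary 1.** *If the sampling policy is known, the rates of Theorem 1 hold for reduced models with $\alpha=1/2$.*

Indeed, $\eta_t(x)=\int\eta_t^\natural(x,a)\,\pi_t(x,da)$, so a reduced model can be completed into a full one of the same size. If $\pi$ is only known to lie in a finite set $\Pi$, the same completion gives the upper bounds of Section 3 with $M|\Pi|$ in place of $M$.

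**Remark 2.1 (Efficiency).** Let $U_t$ be the value function of the target policy at time $t$. Without covariate shift, the efficiency bound is

$$\operatorname{Var}U_0(X_0)+\sum_t\mathbb E\Big[\eta_t^\natural(X_t^\natural)^2\operatorname{Var}\big((r_t+U_{t+1})(X_{t+1})\mid X_t^\natural\big)\Big],$$

whether or not $\pi$ is known (Kallus and Uehara, 2020). By the law of total variance, it is at most $C(T+1)^2/4$. Theorem 1 shows that the minimax squared error is larger by a factor $T^\alpha$, however large $n$ is. This does not contradict pointwise efficiency, because the hard state spaces grow with $n$. □

**Remark 2.2 (Scope).** Candidates are whole sequences. If they are formed by freely combining stagewise classes, $\log M$ grows linearly in $T$, and we claim no lower bound for that particular structure. The value bound of Theorem 3 holds for every $\delta$, but its factor $\log(M/\delta)$ is matched only for small $\delta$, as in Theorem 1. Our estimators examine all pairs of candidates, so their cost is polynomial in $M$ rather than in $\log M$. □

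## 3 Pairwise balancing

### 3.1 Balancing one candidate against another

Fix a time $t$. For every trajectory and every $s\le t$, independently simulate an action $A_s'\sim\mathring\pi_s(X_s,\cdot)$. Define two sequences $(Y_k,Y_k')_{0\le k\le N}$ and a scale $K$ as follows.

- **Full model.** Take $N=2t+1$ and $K=C\sqrt{N+2}$. Set $Y_{2s}=X_s$, $Y_{2s+1}=X_s^\natural$ and $Y'_{2s+1}=(X_s,A_s')$. Set $Y_0'=\mathring X_0$, and $Y'_{2s}=X_s$ for $s\ge1$.
- **Reduced model.** Take $N=t$ and $K=C(N+2)$. Set $Y_s=X_s^\natural$, and $Y_s'=(X_s,A_s')$ for $s\ge1$. Let $Y_0'$ be $\mathring X_0$ together with an action simulated from $\mathring\pi_0(\mathring X_0,\cdot)$.

Let $\nu_k$ and $\mathring\nu_k$ be the sampling and target laws of $Y_k$. In both cases $Y_0'\sim\mathring\nu_0$, and the conditional law $Q_k$ of $Y_k'$ given $Y_{k-1}$ satisfies $\mathring\nu_k=\mathring\nu_{k-1}Q_k$. We re-index a candidate as $(h_k)_{0\le k\le N}$. In formulas involving a trajectory, $h_k$ stands for $h_k(Y_k)$. The *imbalance* of $h$ at step $k$ on a function $f$ is

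$$I_k(h,f)=h_{k-1}f(Y_k')-h_kf(Y_k),\qquad h_{-1}=1.$$

It is centered when $h$ is the true weight sequence.

Our test functions are built from pairs of candidates. For $h,g\in H$, let

$$b_k=h_k+g_k,\qquad v_k=\frac{g_k-h_k}{g_k+h_k}\in[-1,1]\qquad(0/0=0).$$

Put $V_k=v_k(Y_k)$ and $V_k'=v_k(Y_k')$, with $V_{-1}=V'_{N+1}=0$, and let $\Delta_k=V_k'-V_{k-1}$. With $F(v)=2v+v^2$ and $G(v)=(1-v^2)(1+v)$, define

$$S_k=h_{k-1}\big(F(V_k')-F(V_{k-1})\big),\qquad S(h,g)=\sum_{k=0}^{N+1}S_k=\sum_{k=0}^NI_k(h,F\circ v_k),$$

$$D=\sum_{k=0}^{N+1}b_{k-1}\Delta_k^2,\qquad W_k=b_{k-1}(1-V_k'^2)\Delta_k,\qquad B_k(h,g)=I_k(h,G\circ v_k).$$

Exchanging $h$ and $g$ leaves $D$ unchanged and reverses the signs of $v_k$ and $W_k$.

**Lemma 1.** *On every trajectory,*

$$S(h,g)+S(g,h)=D,\qquad B_k(h,g)-B_k(g,h)=W_k.$$

*Moreover, $|S_k-W_k|\le2b_{k-1}\Delta_k^2$, $\ |S_k|\le4C$, $\ S_k^2\le16Cb_{k-1}\Delta_k^2$ and $D\le8C(N+2)$.*

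The last term of $D$ is $b_NV_N^2$, whose mean dominates $\mathfrak h^2(h_N\nu_N,g_N\nu_N)$. So two candidates that differ at time $t$ cannot both be balanced on their own pair of tests.

### 3.2 Correcting for serial dependence

The terms of $S$ may be correlated along a trajectory, which can inflate its variance by a factor of order $N$. In a full model, the imbalances of the true weights have more structure. They are forward martingale differences at odd steps and backward martingale differences at even steps. We use this to turn large excursions of the partial sums of $W_k$ into additional evidence.

**Lemma 2.** *Let $w_1,\dots,w_l$ be real numbers with partial sums $x_0=0,x_1,\dots,x_l$. Let $\overline x_j$ and $\underline x_j$ be the maximum and minimum of $x_0,\dots,x_j$. Set*

$$u=1\wedge\max_j|x_j|,\qquad \lambda_j=(16x_{j-1}-4\overline x_{j-1}-4\underline x_{j-1})\,\mathbf 1\{\max_{i<j}|x_i|<1\}.$$

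*Then $|\lambda_j|\le20u$ and $u^2\le8\sum_jw_j^2+\sum_j\lambda_jw_j$.*

In a full model, apply Lemma 2 twice: forward to $(W_1,W_3,\dots,W_N)/K$ and backward to $(W_{N-1},W_{N-3},\dots,W_2)/K$. This gives two numbers $u_{\rm f},u_{\rm b}$, and a multiplier $\lambda_k$ attached to each $W_k$, $1\le k\le N$. Define

$$R(h,g)=\frac1K\Big(17\,S(h,g)+\sum_{k=1}^N\lambda_kB_k(h,g)\Big),\qquad J=\Big(1\wedge\frac DK\Big)+u_{\rm f}^2+u_{\rm b}^2.$$

In a reduced model, take simply $R=S/K$ and $J=1\wedge(D/K)$. In both cases, $J=J(h,g)$ is symmetric and lies in $[0,3]$.

The approximation error of a candidate is

$$\mathcal E_t(h)=\sum_{k=0}^N\mathfrak h^2(h_k\nu_k,\mathring\nu_k).$$

Let $\zeta=\mathcal E_t(h)/C$ in a full model and $\zeta=\mathcal E_t(h)/K$ in a reduced one.

**Proposition 1.** *For all $h,g\in H$, we have $R(h,g)+R(g,h)\ge J$ on every trajectory, and*

$$\mathbb E R(h,g)\le c\big(\sqrt{\zeta\,\mathbb EJ}+\zeta\big),\qquad \mathbb E R(h,g)^2\le c\,(\mathbb EJ+\zeta).$$

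### 3.3 Estimators

Let $\kappa\in(0,1]$ be a sufficiently small universal constant. For each trajectory, set

$$e(h,g)=1+x+\frac{x^2}2,\qquad x=\kappa\Big(R(h,g)-\frac J4\Big).$$

Writing $e^{(i)}$ for the value on trajectory $i$, choose

$$\hat h\in\arg\min_{h\in H}\Phi(h),\qquad \Phi(h)=\max_{g\in H}\prod_{i=1}^ne^{(i)}(h,g),$$

and put $\hat\eta_t^\natural=\hat h_N$. This estimator uses only the data up to time $t$, and it does not use the rewards.

**Theorem 2.** *Let $H$ be any model as in Definition 1, well specified or not. For every $t\le T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathfrak h^2(\hat\eta_t^\natural\xi_t^\natural,\mathring\xi_t^\natural)\le c\sqrt{t+1}\left(\min_{h\in H}\mathcal E_t(h)+\frac{C\log(M/\delta)}n\right)$$

*for a full model, and*

$$\mathfrak h^2(\hat\eta_t^\natural\xi_t^\natural,\mathring\xi_t^\natural)\le c\left(\min_{h\in H}\mathcal E_t(h)+\frac{C(t+1)\log(M/\delta)}n\right)$$

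*for a reduced model.*

Since misspecification is allowed, Theorem 2 also applies to finite nets of infinite classes. For the value, we use the direct estimator

$$\hat{\mathcal V}=\sum_{t=0}^T\Big(1\wedge\frac1n\sum_{i=1}^n\hat\eta_t^\natural(X_t^{\natural(i)})\,r_t(X_{t+1}^{(i)})\Big).$$

**Theorem 3.** *If $H$ is well specified, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat{\mathcal V}-\mathcal V|\le c\,(T+1)\sqrt{\frac{C(T+1)^\alpha\log(M/\delta)}n}.$$

## 4 Proofs of the upper bounds

### 4.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Drop the indices, so that $h=b(1-V)/2$ and $g=b(1+V)/2$. The $k$-th term of $S(h,g)+S(g,h)$ is

$$2(h-g)\Delta+b(V'^2-V^2)=b\Delta^2.$$

In $B_k(h,g)-B_k(g,h)$, the terms at $Y_k$ cancel because $h_k(1+V_k)=g_k(1-V_k)$. What remains is

$$(1-V'^2)\big[h(1+V')-g(1-V')\big]=W_k.$$

Expanding $F$ gives $S_k-W_k=b\Delta^2[1+V'-(1-V)/2]$, and the bracket lies in $[-1,2]$. The other bounds follow from $b\le2C$, $|\Delta|\le2$, $-1\le F\le3$ and $|F'|\le4$. □

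*Lemma 2.* The bound on $\lambda_j$ is immediate. Let $l'$ be the first index with $|x_{l'}|\ge1$, or $l'=l$ if there is none. Since $\overline x$ increases only when it equals $x$, summation by parts gives

$$\sum_{j\le l'}\overline x_{j-1}w_j=\overline x_{l'}x_{l'}-\sum_{j\le l'}\overline x_j(\overline x_j-\overline x_{j-1})\le\overline x_{l'}x_{l'}-\overline x_{l'}^2/2.$$

Hence $\overline x_{l'}^2\le4x_{l'}^2-4\sum_{j\le l'}\overline x_{j-1}w_j$. Substitute $x_{l'}^2=\sum_{j\le l'}(2x_{j-1}w_j+w_j^2)$, and add the same inequality for $-w$. The result follows from $u^2\le\overline x_{l'}^2+\underline x_{l'}^2$. □

### 4.2 Proof of Proposition 1

Write $\mathcal E=\mathcal E_t(h)$ and $\mathfrak h_k=\mathfrak h(h_k\nu_k,\mathring\nu_k)$. Note that $C\le K$.

**The pathwise inequality.** For a reduced model it follows directly from Lemma 1. In a full model, exchanging $h$ and $g$ reverses the signs of the $\lambda_k$, so

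$$R(h,g)+R(g,h)=\frac{17D}K+\sum_k\lambda_k\frac{W_k}K.$$

We have $8\sum_k(W_k/K)^2\le16CD/K^2\le16D/K$. By Lemma 2, the right-hand side is at least $D/K+u_{\rm f}^2+u_{\rm b}^2\ge J$.

**The mean of $S$.** For $1\le k\le N$, $\mathbb ES_k$ is the integral of $F(v_k(y'))-F(v_{k-1}(y))$ against $(h_{k-1}\nu_{k-1})(dy)\,Q_k(y,dy')$. The same holds for $k=N+1$, with $v_{N+1}=0$ and any kernel. If every $h_{k-1}\nu_{k-1}$ is replaced by $\mathring\nu_{k-1}$, these integrals and $\mathbb ES_0=\mathring\nu_0(F\circ v_0)$ telescope to zero. Applying (1) to each replacement gives

$$|\mathbb ES|\le\sum_{k=0}^N\Big(8\,\mathfrak h_k\sqrt{\mathbb E[b_k\Delta_{k+1}^2]}+4\mathfrak h_k^2\Big)\le8\sqrt{\mathcal E\,\mathbb ED}+4\mathcal E.$$

By Lemma 1, $D/K\le8J$ in a reduced model and $CD/K^2\le8J$ in a full one. In both cases,

$$|\mathbb ES|/K\le c\big(\sqrt{\zeta\,\mathbb EJ}+\zeta\big). \tag{3}$$

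In a reduced model, we also have $S^2\le(N+2)\sum_kS_k^2\le16KD\le128K^2J$, which completes the proof. From now on the model is full.

**Two filtrations.** Let

$$\mathscr F_s=\sigma(X_0,A_0,A_0',\dots,A'_{s-1},X_s),\qquad \mathscr G_s=\sigma(X_s,A_s,A_s',X_{s+1},\dots).$$

Take functions $f_k$ with $\|f_k\|_\infty\le3$. For $1\le k\le N$, write

$$I_k(h,f_k)=m_k+d_k,\qquad d_k=\mathbb E[I_k(h,f_k)\mid X_{\lfloor k/2\rfloor}].$$

Then $|m_k|\le12C$. By the Markov property,

$$\mathbb E[m_{2s+1}\mid\mathscr F_s]=0,\qquad \mathbb E[m_{2s}\mid\mathscr G_s]=0.$$

Also, $m_{2s+1}$ is $\mathscr F_{s+1}$-measurable and $m_{2s}$ is $\mathscr G_{s-1}$-measurable. The odd terms are thus forward martingale differences and the even terms are backward ones. The variables $S_j,W_j$ are $\mathscr F_s$-measurable for $1\le j\le2s$, and $\mathscr G_s$-measurable for $2s<j\le N$.

We claim that

$$\mathbb Ed_k^2\le36C\,\mathfrak h^2\big((h_{k-1}\nu_{k-1})Q_k,\,h_k\nu_k\big).$$

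For $k=2s$, we have $d_k=(\bar h-h_k)f_k$, where $\bar h=\mathbb E[h_{k-1}\mid X_s]\le C$ is the density of $(h_{k-1}\nu_{k-1})Q_k$ with respect to $\nu_k$. The claim follows from $(\bar h-h_k)^2\le4C(\sqrt{\bar h}-\sqrt{h_k})^2$. For $k=2s+1$, apply (2) to the two measures $h_{k-1}(x)\mathring\pi_s(x,da)$ and $h_k(x,a)\pi_s(x,da)$, whose masses are at most $C$, and integrate over $x$.

The Hellinger distance in the claim is at most $\mathfrak h_{k-1}+\mathfrak h_k$. Therefore

$$\mathbb E\Big(\sum_k|d_k|\Big)^2\le144NC\mathcal E\le144K^2\zeta. \tag{4}$$

**The multiplier term.** Take $f_k=G\circ v_k$. The multiplier $\lambda_{2s+1}$ is $\mathscr F_s$-measurable, $\lambda_{2s}$ is $\mathscr G_s$-measurable, and $|\lambda_k|\le20\sqrt J$. Treating odd and even indices separately, $\sum_k\lambda_km_k$ is centered, with second moment at most $cNC^2\,\mathbb EJ\le cK^2\,\mathbb EJ$.

By (4), $\sum_k\lambda_kd_k$ has mean at most $cK\sqrt{\zeta\,\mathbb EJ}$ and second moment at most $cK^2\zeta$. With (3), this proves the bound on $\mathbb ER$. It remains to show that $\mathbb ES^2\le cK^2(\mathbb EJ+\zeta)$.

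**The second moment of $S$.** By Lemma 1, $S_0^2$ and $S_{N+1}^2$ are at most $16K^2J$. For $1\le p\le q\le N$, let $S_{p,q}=\sum_{k=p}^qS_k$. On $\{J<1\}$, none of the truncations in $J$ is active, so

$$|S_{p,q}|\le2K(u_{\rm f}+u_{\rm b})+2D\le6K\sqrt J.$$

Hence the event $\Omega_1=\{\max_{p,q}|S_{p,q}|>6K\}$ has probability at most $\mathbb P(J\ge1)\le\mathbb EJ$. Outside $\Omega_1$, we have $|S_{1,N}|\le6K\sqrt J$.

On $\Omega_1$, consider the intervals $[p,q]$ with $|S_{p,q}|>6K$. Let $q_*$ be their smallest right endpoint and $p_*$ their largest left endpoint. Outside $\Omega_1$, set $q_*=\infty$ and $p_*=-\infty$.

On $\Omega_1$, the sum of the $S_k$ over any subinterval of $[1,q_*]$ or of $[p_*,N]$ is at most $6K+4C\le10K$ in absolute value. Take now $f_k=F\circ v_k$. Since

$$S_k-I_k(h,f_k)=h_kF(V_k)-h_{k-1}F(V_{k-1})$$

telescopes, we obtain on $\Omega_1$

$$|S_{1,N}|\le26K+\sum_k|d_k|+\max_j\Big|\sum_{k\le j,\ k\text{ odd}}\mathbf 1_{\{q_*<k\}}m_k\Big|+\max_j\Big|\sum_{k\ge j,\ k\text{ even}}\mathbf 1_{\{p_*>k\}}m_k\Big|.$$

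We have $\{q_*<2s+1\}\in\mathscr F_s$ and $\{p_*>2s\}\in\mathscr G_s$, and both events are contained in $\Omega_1$. The last two sums are therefore a forward and a backward martingale. By Doob's inequality, each maximum has second moment at most $cNC^2\,\mathbb P(\Omega_1)\le cK^2\,\mathbb EJ$. Together with (4), this finishes the proof. □

### 4.3 Proof of Theorem 2

By Proposition 1 and $J^2\le3J$,

$$\mathbb Ee(h,g)\le1+\kappa\Big(c\zeta-\frac{\mathbb EJ}8\Big)+c\kappa^2(\mathbb EJ+\zeta)\le1+c\zeta$$

once $\kappa$ is small enough. Let $h^*$ minimize $\mathcal E_t$, and let $\zeta$ refer to $h^*$. Independence of the trajectories gives $\mathbb E\Phi(h^*)\le Me^{cn\zeta}$.

For real $x,y$,

$$\Big(1+x+\frac{x^2}2\Big)\Big(1+y+\frac{y^2}2\Big)=\Big(1+\frac{x+y}2\Big)^2+\frac{(x+y+xy)^2}4.$$

The pathwise inequality of Proposition 1 thus yields $e(h,g)e(g,h)\ge(1+\kappa J/4)^2$. Since $\Phi(\hat h)\le\Phi(h^*)$, it follows that

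$$\prod_i\big(1+\kappa J^{(i)}(h^*,\hat h)/4\big)\le\Phi(h^*).$$

For fixed $g$, put $j(g)=\mathbb EJ(h^*,g)$. Because $(1+\kappa J/4)^{-1}\le1-\kappa J/8$, the variable

$$\Psi=\sum_{g\in H}e^{n\kappa j(g)/8}\prod_i\big(1+\kappa J^{(i)}(h^*,g)/4\big)^{-1}$$

has mean at most $M$. Moreover, $e^{n\kappa j(\hat h)/8}\le\Phi(h^*)\Psi$. By Cauchy–Schwarz,

$$\mathbb Ee^{n\kappa j(\hat h)/16}\le Me^{cn\zeta}.$$

So $j(\hat h)\le c(\zeta+\log(M/\delta)/n)$ with probability at least $1-\delta$.

Finally, $D\ge b_NV_N^2$ and $b_NV_N^2\le2K$, so

$$2Kj(g)\ge\mathbb E[b_NV_N^2]\ge\mathfrak h^2(h_N^*\nu_N,g_N\nu_N).$$

The triangle inequality and the definitions of $K$ and $\zeta$ give both statements. □

### 4.4 Proof of Theorem 3 and of the upper bounds in Theorem 1

Let $\varepsilon_\delta^2=C(T+1)^\alpha\log(M/\delta)/n$, and suppose that $\varepsilon_\delta\le1$. By Theorem 2 and (1), with probability at least $1-\delta$,

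$$\|\hat\eta_t^\natural-\eta_t^\natural\|_{L^1(\xi_t^\natural)}\le c\varepsilon_\delta,$$

and in particular $\xi_t^\natural(\hat\eta_t^\natural)\le c$.

For fixed $h$, the variable $h_t^\natural(X_t^\natural)r_t(X_{t+1})$ lies in $[0,C]$ and has variance at most $C\xi_t^\natural(h_t^\natural)$. Bernstein's inequality and a union bound over $H$ show that the error $Z_t$ of the $t$-th term of $\hat{\mathcal V}$ is at most $c\varepsilon_\delta$ with probability at least $1-2\delta$. This also holds when $\varepsilon_\delta>1$, because $Z_t\le1$.

The estimator does not depend on $\delta$. Hence, for a suitable $c$, the variable

$$\tilde Z_t=\Big(\frac{Z_t\sqrt n}{c\sqrt{C(T+1)^\alpha}}-\sqrt{\log M}\Big)_+$$

satisfies $\mathbb P(\tilde Z_t>x)\le2e^{-x^2}$, and so $\mathbb Ee^{\tilde Z_t^2/2}\le3$. By convexity, the average of the $\tilde Z_t$ obeys the same moment bound. Markov's inequality gives Theorem 3.

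The upper bound on $\mathfrak R_V$ follows because $\log(M/\delta)\le2\log(1/\delta)$ and the error never exceeds $T+1$. For $\mathfrak R_W$, integrate the tail bound of Theorem 2 and use (1). When the resulting bound exceeds one, use $\hat\eta=0$ instead. □

## 5 Proofs of the lower bounds

Throughout this section, the actions are $+$ and $-$, identified with $\pm1$, and the target policy always plays $+$. States are pairs $(z,k)$, where $k$ belongs to a finite cyclic group. The coordinate $k$ will be hidden from the statistician, and we set $k=0$ when there is nothing to hide.

**Proposition 2.** *Let $\alpha\in\{1/2,1\}$. There are universal constants $m_0$, $\theta_0>0$ and $c_0\ge1$ with the following property. For all $m\ge m_0$ and $0<\theta\le\theta_0$, there are two dynamics, indexed by $\tau=\pm1$, with the same deterministic initial state and the same number of steps, at most $m$, such that:*

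*(a) The state-action weights are at most $c_0$ and do not depend on $k$. If $\alpha=1/2$, the same is true of the state weights, and the sampling policy depends on neither $\tau$ nor $k$.*

*(b) The last state is a variable $y\in\{-1,0,1\}$. Under sampling, each of $y=1$ and $y=-1$ has a probability $p_1\ge1/c_0$ that does not depend on $\tau$. Under the target policy, $y\ne0$ and its mean $\beta_\tau$ satisfies $|\beta_1-\beta_{-1}|\ge\theta/c_0$.*

*(c) The Kullback–Leibler divergences between the two sampling laws of the sequence $(z_t,A_t)_t$ are at most $c_0\theta^2m^{-\alpha}$.*

### 5.1 From Proposition 2 to Theorem 1

Let $d=\lfloor\log_2M\rfloor$, $m=\lfloor T/2\rfloor-1$ and $p=c_0/C\le1$. For $\tau\in\{\pm1\}^d$, build the following dynamics.

The initial state is fixed, and the sampling policy plays $+$ there with probability $p$. Action $-$ leads to an absorbing state. Action $+$ draws a visible label $l$ uniformly from $\{1,\dots,d\}$ and starts the dynamics of Proposition 2 with sign $\tau_l$. When these end, the state $(l,y)$ is frozen. The sampling policy plays $+$ in frozen and absorbing states.

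The weights covered by (a) are divided by $p$, so they remain at most $C$. Let $H$ consist of these $2^d$ weight sequences. It is a full model if $\alpha=1/2$ and a reduced model if $\alpha=1$.

**Hiding $k$.** Fix a large integer $\Lambda$ and an array $\omega=(\omega_{t,j})$ of group elements, with $j\le\Lambda$. At each time before freezing, draw a fresh uniform index $j$ and replace $k$ by $(j,k+\omega_{t,j})$. The transitions and the sampling policy use $\omega$ to recover $k$. By (a), the same $H$ is well specified for every $\omega$.

Now draw $\omega$ uniformly. Outside an event of probability at most $n^2T/\Lambda$, the $n$ indices drawn at each time are distinct. The shifted coordinates are then independent, uniform and independent of everything else.

So, up to an arbitrarily small error in total variation, the data averaged over $\omega$ consist of the labels, the sequences $(z_t,A_t)_t$ and pure noise. By (c), changing one coordinate of $\tau$ changes the law of this idealized experiment by a Kullback–Leibler divergence of at most

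$$\mathcal K=n\,\frac pd\,c_0\theta^2m^{-\alpha}\le\frac{c\,n\theta^2}{CdT^\alpha}.$$

**The weights.** The law $\xi_T^\natural$ depends on neither $\tau$ nor $\omega$. For $y=\pm1$, the point $(l,y,+)$ has mass $pp_1/d$ and weight $(1+y\beta_{\tau_l})/(2pp_1)$. Changing $\tau_l$ therefore moves the weights by $|\beta_1-\beta_{-1}|/d$ in $L^1$, on a set specific to $l$.

Choose $\theta\asymp1\wedge\sqrt{CdT^\alpha/n}$ with $\theta\le\theta_0$ and $\mathcal K\le1/8$. By Pinsker's inequality, neighboring averaged laws are within $1/2$ in total variation when $\Lambda$ is large. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathfrak R_W\ge c\theta$.

**The value.** Take $d=1$, and give reward $\mathbf 1\{y=1\}$ in frozen states and zero elsewhere. The two values differ by at least $T\theta/(4c_0)$.

For $\delta\le1/16$, choose $\theta\asymp1\wedge\sqrt{CT^\alpha\log(1/\delta)/n}$ with $\theta\le\theta_0$ and $\mathcal K\le\log(1/(8\delta))$. By the Bretagnolle–Huber inequality, the two error probabilities of any test in the idealized experiment add up to at least $e^{-\mathcal K}/2\ge4\delta$. For large $\Lambda$, their sum still exceeds $2\delta$ in the actual experiment. Hence $\mathfrak R_V(\delta)\ge cT\theta$. □

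### 5.2 Proof of Proposition 2 for $\alpha=1/2$

Each individual carries a bit that becomes visible only beyond a boundary. The target policy takes everyone across the boundary. Under sampling, individuals follow a random walk, and only a fraction of order $m^{-1/2}$ of them are informative.

**Construction.** Let $\ell=\lfloor(m-2)/2\rfloor$ and $w=\lceil\sqrt\ell\rceil+1\le\ell$. Define

$$\chi(x)=\begin{cases}1,&x\le1,\\ \frac12\big(1+\cos\frac{\pi(x-1)}{w-1}\big),&1\le x\le w,\\ 0,&x\ge w,\end{cases}\qquad\gamma=\tau\theta\chi.$$

The second difference of $\chi$ is at most $5/\ell$ in absolute value, and it vanishes outside $\{1,\dots,w\}$. Thus

$$\tilde\gamma(x)=\gamma(x+1)+\ell\big(2\gamma(x)-\gamma(x-1)-\gamma(x+1)\big)$$

satisfies $|\tilde\gamma|\le6\theta\le1/2$ when $\theta_0\le1/12$.

States are pairs $(x,b)\in\mathbb Z\times\{\pm1\}$. If $x\le0$, then $z=x$ and $k$ encodes $b$. Otherwise $z=(x,b)$. The dynamics have three phases.

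1. At the initial state, the sampling policy plays $+$ with probability $1/8$. Action $+$ draws $x$ uniformly from $I=\{-\ell+1,\dots,0\}$. Action $-$ draws it uniformly from $\{-4\ell+1,\dots,4\ell\}\setminus I$. The bit is then drawn with mean $\gamma(x)$.
2. For $2\ell$ steps, the sampling actions are fair and action $a$ adds $a$ to $x$. When action $-$ lands at $x\in\{1,\dots,w\}$, the bit is redrawn with probability $1/\ell$, with mean $\tilde\gamma(x)$. Otherwise it is kept.
3. In the last step, the sampling policy plays $+$ and the state becomes $y=b\,\mathbf 1\{x\in I+2\ell\}$.

**Properties (a) and (b).** For $1\le x\le w$,

$$\tfrac12\gamma(x-1)+\tfrac12\big[(1-\ell^{-1})\gamma(x+1)+\ell^{-1}\tilde\gamma(x)\big]=\gamma(x).$$

Elsewhere, $\gamma(x)$ is the average of its two neighboring values. By induction, after $j$ steps of the second phase, each $x\in[-4\ell+1+j,\,4\ell-j]$ has sampling probability $1/(8\ell)$, and the conditional mean of the bit is $\gamma(x)$.

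Under the target policy, $x$ is uniform on $I+j$ and the bit has mean $\tau\theta$. The state weight is therefore

$$8\cdot\mathbf 1\{x\in I+j\}\,\frac{1+b\tau\theta}{1+b\gamma(x)}.$$

It is bounded, and it does not depend on $b$ when $x\le0$. The state-action weight is obtained by multiplying by $\mathbf 1\{a=+\}$ and dividing by the sampling probability of $+$. This proves (a). Since $\gamma=0$ on $I+2\ell$, property (b) holds with $p_1=1/16$ and $\beta_\tau=\tau\theta$.

**Property (c).** Reveal the positions, the actions and the redrawing times, whose joint law does not depend on $\tau$. Reveal also all redrawn bits, and the initial bit if the walk ever visits $\{x\ge1\}$. These data determine $(z_t,A_t)_t$.

Given the positions, actions and redrawing times, the revealed bits are independent. Each contributes at most $c\theta^2$ to the divergence, and the initial bit contributes nothing if the walk starts at $x\ge w$.

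The expected number of redraws is at most $2\ell\cdot\ell^{-1}\cdot w/(8\ell)$. The expected maximal displacement of the walk is at most $2\sqrt{2\ell}$. So the probability of starting below $w$ and visiting $\{x\ge1\}$ is at most $(w+2\sqrt{2\ell})/(8\ell)$. Both quantities are at most $c\ell^{-1/2}$, which proves (c). □

### 5.3 Proof of Proposition 2 for $\alpha=1$

Here the visible transitions will be identical under both signs, and the visible initial laws will differ only by $\theta/\sqrt m$. Hidden states will make the target policy amplify this difference by a factor $\sqrt m$. They are supplied by the next lemma.

**Lemma 3.** *There is a universal $c_1>0$ with the following property. Let $L\ge3$ be odd, and let $\mu,r$ be functions on $\mathbb Z/L\mathbb Z$ such that*

$$\sum_v\mu(v)=L,\qquad\sum_v\mu(v)r(v)=0,\qquad|\mu-1|\le c_1/L,\qquad|r|\le c_1/L.$$

*Let $(v,a)$ have law $\mu(v)/(2L)$. Given $(v,a)$, let $(v',a')$ be uniform on*

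$$\{(v,-a),\ (v+1,a),\ (v-1,a)\}. \tag{5}$$

*Then one can adjoin a variable $k$ with $4L$ values such that $(v,a)$ and $(v',a')$ are independent given $k$, and*

$$\mathbb E\big[(1+r(v))\mathbf 1\{a=+\}\mid k\big]=\mathbb P(a'=+\mid k)\ge1/20. \tag{6}$$

*The joint law depends continuously on $(\mu,r)$.*

*Proof.* Multiply all probabilities by $6L$, so that each transition in (5) has mass $\mu(v)$. Put $\tilde\mu=\mu(1+3r)/2$, and solve

$$f(v+1)-f(v-1)=\tilde\mu(v-1)+\tilde\mu(v+1)-\mu(v),\qquad f(0)=0. \tag{7}$$

The right-hand side sums to zero and is at most $cc_1/L$ in absolute value. Since $L$ is odd, steps of size two visit the whole cycle. Hence a unique solution exists, and $|f|\le cc_1$.

For each $v$ and $\epsilon=\pm1$, define a block of masses with rows $(v,+),(v+\epsilon,-)$ and columns $(v+\epsilon,+),(v,-)$:

$$\Gamma_{v,\epsilon}=\begin{pmatrix}\mu(v)&\dfrac{\mu(v)}2+\dfrac{\epsilon f(v)}{1+r(v)}\\[2mm]\tilde\mu(v)+\epsilon f(v)&\mu(v+\epsilon)\end{pmatrix}.$$

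These $2L$ blocks add up to the required joint law. Each transition with $a=a'$ appears once, on a diagonal. The two entries for $(v,+)\to(v,-)$ add up to $\mu(v)$. By (7), so do the two entries for $(v,-)\to(v,+)$.

Write $w=1+r(v)$, and call a matrix *balanced* if $w$ times its first row sum equals its first column sum. The block $\Gamma_{v,\epsilon}$ is balanced. So is the rank-one matrix

$$\Gamma'=(1/10,\ 9/10)^\top(w/10,\ 1-w/10).$$

The function $x\mapsto\det(\Gamma_{v,\epsilon}-x\Gamma')$ is affine. At $\mu=1$, $r=0$, $f=0$, it equals $3/4-73x/100$. At its root, $\Gamma_{v,\epsilon}-x\Gamma'$ has positive entries, and its first column carries more than half of its mass. By continuity, this remains true when $c_1$ is small enough.

Each block is thus the sum of two positive, balanced, rank-one matrices. Let $k$ index these $4L$ matrices. Rank one is conditional independence, and balance is the equality in (6). □

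**Construction.** Let $L$ be the largest odd integer with $2L^2+2\le m$. Put $\ell=L^2$, $\rho=2\pi/L$ and $c_v=\cos(\rho v)$. An *open* state is a fully visible pair $(u,v)\in(\mathbb R/2\pi\mathbb Z)\times(\mathbb Z/L\mathbb Z)$. Densities are taken with respect to the uniform law.

In the first step, the sampling policy plays $+$ and an open state is drawn with density

$$\mu_0=1+(\tau\theta/L)\,c_v\sin u.$$

Then come $\ell$ rounds of two steps each.

1. At $(u,v)$, a fair action $a$ leads to a state $(u,k)$, whose visible part is $z=u$.
2. There, an action $a'$ leads to the open state $(u+\rho\sigma,v')$, where $\sigma=\pm1$ has conditional mean $a'c_{v'}$.

The hidden states will be chosen so that, under sampling, $(v',a')$ is uniform on (5) given $(u,v,a)$. After the last round, the sampling policy plays $+$ and the state becomes $y=\operatorname{sign}(\cos u)$.

With this choice, the visible transitions do not depend on $\tau$. The divergence in (c) is that of the initial laws, which is at most $c\theta^2/L^2$. This proves (c).

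Under sampling, $a'$ is fair and independent of $(u,v')$, hence so is $\sigma$. With $q=(1+2\cos\rho)/3$, the density after $j$ rounds is

$$\mu_j=1+\varepsilon_jc_v\sin u,\qquad\varepsilon_j=(\tau\theta/L)(q\cos\rho)^j.$$

In particular, $u$ is always uniform under sampling.

**The intended target laws.** Let $\mathring\mu_0=\mu_0$, let $H_j(u)$ be the average of $\mathring\mu_j(u,v)$ over $v$, and define

$$\mathring\mu_{j+1}(u,v)=\sum_{\sigma=\pm1}\frac{1+\sigma c_v}2\,H_j(u-\sigma\rho)\big(1+q\varepsilon_jc_v\sin(u-\sigma\rho)\big). \tag{8}$$

We first study this recursion, and then show that it is realized. Introduce

$$\mathsf Af(u)=\frac{f(u-\rho)+f(u+\rho)}2,\qquad\nabla f(u)=\frac{f(u-\rho)-f(u+\rho)}2.$$

The averages of $c_v$ and $c_v^2$ are $0$ and $1/2$. Hence $H_{j+1}=\mathsf AH_j+(q\varepsilon_j/2)\nabla(H_j\sin)$, and

$$H_j=1+\sum_{i<j}\frac{q\varepsilon_i}2\,\mathsf A^{j-1-i}\nabla(H_i\sin). \tag{9}$$

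Use the norm $\|f\|=\|f\|_\infty+\|f'\|_\infty$, for which $\|f\sin\|\le2\|f\|$. The operator $\mathsf A^i\nabla$ is a convolution with a signed measure. By unimodality of the binomial law, its total variation is at most $\max_j\binom ij2^{-i}\le(i+1)^{-1/2}$.

For $j\le\ell$, (9) therefore gives $\|H_j-1\|\le2\theta\max_{i<j}\|H_i\|$. If $\theta_0\le1/8$, induction yields

$$\|H_j-1\|\le4\theta\le1/2. \tag{10}$$

Replacing $H_i$ by $1$ in (9) causes an error of at most $8\theta^2$. Since $\nabla\sin=-\sin\rho\cdot\cos$ and $\mathsf A\cos=\cos\rho\cdot\cos$,

$$\|H_\ell-1+\tau\theta a_L\cos\|_\infty\le8\theta^2,\qquad a_L\ge\frac{Lq\sin\rho}2\,(q\cos\rho)^{L^2}, \tag{11}$$

for a number $a_L$ that depends only on $L$. This lower bound converges to a positive constant as $L\to\infty$.

**Realization.** Define $r_j$ by $\mathring\mu_j=H_j\mu_j(1+r_j)$. For every $u$, we have $\sum_v\mu_jr_j=0$. Also $r_0=0$.

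By (8) and (10), $|\mathring\mu_{j+1}(u,v)-H_j(u)|\le c\theta/L$. Averaging over $v$ gives the same bound for $|H_{j+1}-H_j|$. Hence $|r_j|\le c\theta/L$ for all $j$.

For small $\theta_0$, Lemma 3 thus applies to $(\mu_j(u,\cdot),r_j(u,\cdot))$, for every $u$ and every round. We use its conditional laws to define the dynamics:

- the law of $k$ given $(v,a)$ is the first transition;
- the law of $a'$ given $k$ is the sampling policy;
- the law of $v'$ given $(k,a')$ is part of the second transition.

By conditional independence, $(v',a')$ is uniform on (5) under sampling, as required.

Suppose that the target density after $j$ rounds is $\mathring\mu_j$. The state-action weight at the open state is then $2H_j(u)(1+r_j(u,v))\mathbf 1\{a=+\}$. The state weight at $(u,k)$ is its conditional expectation, which by (6) equals

$$2H_j(u)\,\mathbb P(a'=+\mid u,k).$$

Dividing by the sampling probability of $+$ shows that the state-action weight at $(u,k)$ is

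$$2H_j(u)\,\mathbf 1\{a'=+\}.$$

This does not depend on $k$, although the state weight does.

It follows that $(u,v')$ has target density $H_j(u)(1+q\varepsilon_jc_{v'}\sin u)$. After the move of $u$, the target density is (8). By induction, the $\mathring\mu_j$ are the true target densities, and (a) follows from (10).

Finally, $p_1=1/2$, and (11) gives $|\beta_\tau+2\tau\theta a_L/\pi|\le8\theta^2$. This proves (b) for small $\theta_0$. □

## References

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 23.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48.

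Du, Q., Biau, G., Petit, F., and Porcher, R. State-action balancing in multi-stage causal inference. Manuscript.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.

Huang, A., Chen, J., and Jiang, N. (2023). Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21(167).

Li, X. and Jiang, N. (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.

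Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

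Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie, T., Ma, Y., and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
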